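# Pooling the Safety Margin: Minimax Regret of Multi-Agent Stage-wise Conservative Bandits on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ heterogeneous agents must learn while keeping its average expected reward within $\epsilon$ of a baseline in every round. Earlier work on this problem makes all agents play the same action, so the network serves only to average noise. We remove this restriction and determine the minimax regret, up to logarithmic factors, on every connected graph $G$. For linear rewards in dimension $d\ge2$ and horizon $T\ge N$, it is
$$
\tilde\Theta\Big(\min\big\{T,\,d\sqrt{T/N}\big\}+b_T(G,\lambda)\Big),\qquad \lambda=\frac{\min\{N\epsilon,\,N^2\epsilon^2\}}{d^2},
$$
where $b_T(G,\lambda)$ is the average time needed to *burn* $G$ when $\lambda$ fires are lit per round. On well-connected graphs, the price of safety therefore falls as $1/N^2$ until $N$ reaches $1/\epsilon$, whereas common-action protocols cannot improve on $1/N$. Once $N\epsilon$ exceeds a logarithm, linearity is unnecessary. Any stochastic bandit learner can then be made stage-wise safe, losing only logarithmic factors and an additive burning time, even when the agents' problems are unrelated. This reduction is optimal up to logarithms for finitely many arms, where safe learning is impossible if $N\epsilon<1/2$.

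## I. Introduction

In a stage-wise conservative bandit problem, the learner is given a baseline action and may never fall more than a margin $\epsilon$ below its expected reward [2], [3]. With linear rewards, it can explore through perturbations of the baseline of size $\epsilon$. Each perturbation carries information of order $\epsilon^2$, so a small margin makes learning slow.

Afsharrad, Moradipari and Lall [1] asked how a network changes this picture. Their $N$ agents have different reward parameters and communicate over a graph, and both the objective and the constraint concern the network's average reward. They state a regret bound of $\tilde O(d\sqrt{T/N})$ multiplied by a spectral factor. Their additional safety term grows as $\epsilon^{-4}$ when no lower bound on the baseline's gap is available. All agents play the same action in their protocol, and nonlinear rewards are left open.

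A constraint on the average permits more than this. A recommendation service that must protect its overall satisfaction can test a bold change in a few markets. Markets that find an improvement produce a surplus, which covers the risk of further tests. What the network shares in this process is the *margin*, and sharing it helps even if data from one market say nothing about another.

We determine how much this pooling is worth.

1. **The minimax rate on every graph.** We prove the rate displayed in the abstract, for the benchmark of [1] and its constraint on average reward (Theorems 2 and 4). The graph enters only through an additive burning time.
2. **A superlinear speedup.** On the complete graph, the price of safety is $d^2/(N\epsilon)^2+d^2/(N\epsilon)$. Common-action protocols pay $d^2/(N\epsilon^2)$, even with free communication. For $T=N=1/\epsilon$, they have linear regret and our protocol has regret $\tilde O(d^2)$.
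3. **Arbitrary reward models.** Suppose a single unconstrained learner has regret $\sqrt{HT}$, and $N\epsilon$ exceeds a logarithm. Then a safe network has regret $\tilde O(\sqrt{HT}+b_T(G,N\epsilon/H))$ against each agent's *own* best action (Theorem 3).

The burning time arises as follows. The margin pays for about $\lambda$ discoveries per round, at locations chosen by the protocol. The benefit of each discovery then spreads by one link per round.

### A. Previous work

**Linear Stochastic Bandits.** Without constraints, the minimax regret is $\tilde\Theta(d\sqrt T)$, and phased elimination attains it [6]. Our linear subroutine is a form of phased elimination on volumetric spanners [7].

**Conservativeness.** Cumulative baseline constraints originate in [4], [5], and stage-wise constraints in [2], [3]. We take from [2] the idea of mixing an exploratory action with a safe one.

**Multi-agent Stochastic Bandits.** Gossip algorithms have regret bounds in terms of the spectral gap [8], including under safety constraints [9]. The constraints in [9], and the stage-wise constraints in [10], [11], apply to each agent separately, so no margin is pooled. Near-optimal spectral bounds for adversarial losses appear in [12]. There, each action is scored by the global loss function, whereas we count the rewards that the agents actually collect.

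**Incentivized Exploration.** The idea that gains from exploitation can finance exploration is due to [13], [14]. Sellke and Slivkins [15] showed that this effect compounds exponentially, and Bahar et al. [16] study a per-round Bayesian safety constraint. Those guarantees hold in expectation over a known prior. We use compounding without a prior, and our constraint holds with high probability on every instance.

**Graph Burning and Other Tools.** Graph burning was introduced in [17]. We use a version with a general ignition rate and an average in place of a maximum. The packing argument in Lemma 3 is familiar from approximation algorithms for burning [18]. Random starting delays come from packet routing [19], and our hard linear instance uses the idea of soft covering [20].

## II. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Graph distance is $\operatorname{dist}$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of $d,N,T,1/\epsilon$ and $1/\delta$.

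**Definition 1 (Average Burning Time).** Given a rate $\lambda>0$ and a sequence of vertices $v_1,v_2,\dots$, with repetitions allowed, vertex $i$ *burns* at time
$$
t_i=\min_{k\ge1}\big\{\lceil k/\lambda\rceil+\operatorname{dist}(i,v_k)\big\}.
$$
We let $b_T(G,\lambda)$ be the minimum of $\frac1N\sum_i\min\{T,t_i\}$ over all such sequences.

This quantity is nonincreasing in $\lambda$. The definition also gives
$$
b_T(G,\lambda)\ge\min\{T,\lceil1/\lambda\rceil\},\qquad b_T(G,\lambda/L)\le\lceil L\rceil\, b_T(G,\lambda)\quad(L\ge1). \tag{1}
$$

**Concentration.** Let $X$ be a sum of independent variables with values in $[0,\sigma]$. The Chernoff bounds give
$$
\mathbb P(X>2\,\mathbb EX+\sigma u)\le e^{-u},\qquad \mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/(8\sigma)}. \tag{2}
$$

**Volumetric spanners [7].** Every compact set in $\mathbb R^n$ contains points $\xi_1,\dots,\xi_q$, with $q\le12n$ and repetitions allowed, such that each point of the set equals $\sum_lc_l\xi_l$ for some $\|c\|_2\le1$.

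## III. Problem Formulation

### A. Network Structure

The agents are the $N$ vertices of a known connected graph $G$. At the end of each round, an agent may send messages to its neighbors. Our algorithm sends at most two real numbers per link, direction and round, and uses only private randomness. Our lower bounds allow unlimited messages and shared randomness.

### B. Local Bandit Problems

In round $t$, agent $i$ plays $x_t^i\in\mathcal X$ and observes a reward with unknown mean $f_i(x_t^i)$. For a profile $\mathbf x=(x^1,\dots,x^N)$ and a set of agents $A$, put
$$
F_A(\mathbf x)=\sum_{i\in A}f_i(x^i),\qquad F=F_{[N]}.
$$

### C. Conservative Constraint

A baseline action $x_b$ is given, with average reward $r_b=\frac1N\sum_if_i(x_b)$. For a margin $\epsilon\in(0,1]$, we require
$$
F(\mathbf x_t)\ge Nr_b-B\quad\text{for all }t\in[T],\qquad B:=N\epsilon. \tag{3}
$$
A protocol is *$\delta$-safe* if (3) holds with probability at least $1-\delta$ on every instance.

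For a common action and $\epsilon=\alpha r_b$, this is the constraint of [1]. Our algorithm needs $\epsilon$ but not $r_b$. A sequence of baselines that is known in advance, together with its rewards, reduces to this setting by taking its best member.

### D. Action Selection Protocol

Each agent acts on its own observations and the messages it has received. We call a protocol *synchronized* if all agents play the same action in every round. That action may be chosen by a coordinator who sees all data, so this class includes the protocol of [1].

### E. Objective

For a benchmark profile $\mathbf x^*$, the regret is
$$
\frac1N\sum_{t=1}^T\big(F(\mathbf x^*)-F(\mathbf x_t)\big).
$$
We write $\mathcal R(T)$ when $\mathbf x^*$ is the best common action, as in [1]. We write $\mathcal R^{\rm ind}(T)$ when $\mathbf x^*$ gives each agent its own best action. Thus $\mathcal R\le\mathcal R^{\rm ind}$, with equality for identical agents. The *deficit* of a set $A$ at a profile $\mathbf y$ is $\Delta_A(\mathbf y)=F_A(\mathbf x^*)-F_A(\mathbf y)$.

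### F. Assumptions

**Assumption 1 (Rewards).** Each reward is drawn independently from a 1-sub-Gaussian distribution determined by the agent and the action. The means $f_i$ lie in $[0,1]$, and the benchmark maxima are attained.

**Assumption 2 (Linear Model).** The set $\mathcal X\subset\mathbb R^d$ is convex and compact, and $f_i(x)=x^\top\theta^i_*$.

Assumption 1 holds throughout, and Assumption 2 only where stated. No similarity between agents is assumed. The linear upper bound uses only that $f_i$ is affine, so other bounded reward ranges are covered by rescaling.

## IV. Algorithm Description

In our algorithm, Multi-Agent Stage-wise Conservative Rollout (MA-SCR), every agent holds an *incumbent* action, initially $x_b$. It plays this action except while taking part in a *trial*, which is an attempt to find a better one. Throughout, let
$$
\Lambda=\lceil\log_2(4NT^2/\delta)\rceil .
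$$

### A. Episode Structure

The algorithm has $J$ *levels*. Level $j$ has an accuracy $w_j$, a team size $m_j$ and a trial length $n_j\ge m_j$. We require $1=w_0\ge w_1\ge\dots\ge w_J>0$, and that $1\le m_1\le\dots\le m_J\le N$ be powers of two. Define
$$
\omega_j=m_jw_j,\qquad U=\max_j w_{j-1}n_j,\qquad V=\max_j w_{j-1}n_j\omega_j .
$$

Episodes have scales $\ell=1,2,4,\dots$. An episode performs one *rollout* at each level $j=1,\dots,J$, in this order. A rollout consists of $\Lambda$ *stages* of $12\ell$ rounds each. If $n_j>\ell$, the agents play their incumbents throughout the rollout. Every episode that begins by round $T$ has $\ell\le T$, so there are at most $\Lambda$ episodes.

### B. Teams and Trials

We order the agents by a construction that goes back to Sekanina [21]. Walk depth-first around a rooted spanning tree. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. Checking the four patterns of two consecutive up or down steps shows that any three consecutive positions of the walk contain a listing. Consecutive agents in the list are therefore at most three steps apart on the walk.

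At level $j$, cut the list into blocks of $m_j$ agents, and add any remainder to the last block. These blocks are the *teams*. Each has at least $m_j$ and fewer than $2m_j$ members, and is a union of teams of the previous level. The teams of one level occupy disjoint segments of the walk, each shorter than $6m_j$.

**Definition 2 (Trial).** A $(w,m,n)$-*trial* for a team $A$ starts from any incumbent profile $\mathbf y$ and lasts at most $n$ rounds. It uses only fresh rewards and randomness of that team. It ends with a profile $\mathbf y'$, obtained by keeping the team's actions or *adopting* new ones. Its loss in its $s$-th round is $Z_s=(F_A(\mathbf y)-F_A(\mathbf x_s))_+$.

The trial must have a *success* event, of probability at least $1-e^{-\Lambda}$, with the following properties.

- **(T1)** On success, every $Z_s\le B/(2\Lambda)$. Moreover, $\mathbb E[\mathbf 1_{\rm success}\sum_sZ_s]\le nmw$.
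- **(T2)** On success, adoption implies $F_A(\mathbf y')\ge F_A(\mathbf y)+mw$.
- **(T3)** On success, $\Delta_A(\mathbf y')\le2w|A|$.

### C. Action Selection

**Clusters.** Fix an optimal sequence in Definition 1 for the rate $B/V$, with burning times $t_i$. The *leader* of a team is a member with smallest $t_i$. The team's *class* $\tau$ is the least power of two that is at least this time.

A leader of class $\tau$ is within distance $\tau$ of the set $\{v_k:k\le B\tau/V\}$. Take a breadth-first forest rooted at this set. At a given level, the teams of class $\tau$ whose leaders lie in the same tree form a *cluster*. The cluster is *active* if $\tau\le\ell$, and its *allowance* is
$$
\beta=\frac{V}{2\Lambda\tau}.
$$
There are at most $B\tau/V$ clusters of class $\tau$, and at most $\Lambda$ classes with $\tau\le T$. Hence
$$
\sum_{\text{active clusters}}\beta\le B/2. \tag{4}
$$

**Reinvestment.** Consider an active cluster of $M$ teams at level $j$. Suppose its teams have made $k$ adoptions so far in the current rollout. Its budget and selection probability are
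$$
S=\beta+k\omega_j,\qquad \pi=\min\Big\{1,\frac{S\ell}{2Mn_j\omega_j}\Big\}. \tag{5}
$$

> **Algorithm 1: One stage of MA-SCR, at scale $\ell$ and level $j$ with $n_j\le\ell$**
>
> 1. In each active cluster, the leaders compute $k$, and then $\pi$ from (5).
> 2. Each of these leaders independently selects its team with probability $\pi$, draws a delay uniformly from $\{0,\dots,\ell-1\}$, and informs the team.
> 3. During the last $2\ell$ rounds of the stage, each selected team waits for its delay and then runs a $(w_j,m_j,n_j)$-trial.
> 4. At the end of the stage, adopted actions become incumbents.

### D. Communication Protocol

In step 1, the classes take turns. Class $\tau$ sums its counts up its forest and sends the totals back down, which takes $2\tau$ rounds. All active classes together need fewer than $4\ell$ rounds. Step 2 needs fewer than $6m_j\le6\ell$ rounds, so the stage fits into $12\ell$ rounds.

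A team communicates along its segment of the walk, with non-members acting as relays. By pipelining, it can compute and distribute $q$ sums in $O(m_j+q)$ rounds. The walk crosses each tree edge twice, so no link carries more than two numbers per direction and round.

## V. Regret Analysis

We first construct trials and show that rollouts are safe and make progress. This gives one general regret bound, which we specialize twice. We then prove matching lower bounds.

### A. Main Results

**Lemma 1 (Trials).**

(i) Under Assumption 2, suppose $\mathbf x^*$ is constant on the team, $w\le1$ is an integer power of two, and $mw\le B/(2\Lambda)$. Then there is a $(w,m,n)$-trial with $n=\tilde O\big(d+m+d^2/(mw^2)\big)$, where logarithms of $1/w$ are also hidden.

(ii) Let $H\ge1$, $w\le1$ and $B\ge2\Lambda$. Suppose that for each horizon $s\le T$, a given single-agent learner has expected regret at most $\sqrt{Hs}$ on every admissible local problem. Then there is a length $n=O(\Lambda(H+\Lambda)/w^2)$ such that a $(w,1,n)$-trial exists whenever $n\le T$.

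Call a team $A$ of level $j$ *lagging* if its deficit at the incumbent profile exceeds $2w_j|A|$.

**Lemma 2 (Safety and Progress).** Suppose a trial is available at every level with $n_j\le T$. With probability at least $1-\delta/T$, all trials succeed and the following hold.

(i) Constraint (3) is satisfied in every round.

(ii) After every completed rollout with $n_j\le\ell$, the fraction of lagging teams in each active cluster is at most
$$
16\Lambda\,\frac{n_j}{\ell}\Big(1+\frac{\omega_j}{\beta}\Big). \tag{6}
$$

**Theorem 1 (Regret of MA-SCR).** Under the hypothesis of Lemma 2, MA-SCR is $\delta$-safe. Its expected regret against $\mathbf x^*$ is at most
$$
2Tw_J+CJ^2\Lambda^4\big(U+b_T(G,B/V)\big).
$$

**Theorem 2 (Linear Rewards).** Under Assumption 2, let $\lambda=\min\{B,B^2\}/d^2$. For every connected graph and all $\epsilon,T,\delta$, there are $\delta$-safe protocols with, respectively,
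$$
\mathbb E\mathcal R(T)=\tilde O\big(d\sqrt{T/N}+b_T(G,\lambda)+d\big),\qquad
\mathbb E\mathcal R^{\rm ind}(T)=\tilde O\big(d\sqrt T+b_T(G,\lambda)\big).
$$

**Theorem 3 (Arbitrary Rewards).** Under the hypotheses of Lemma 1(ii), with no structure on $\mathcal X$, there is a $\delta$-safe protocol with
$$
\mathbb E\mathcal R^{\rm ind}(T)=\tilde O\big(\sqrt{HT}+b_T(G,B/H)\big).
$$

The number $H$ may depend on $T$, so slower learners are covered as well. Examples include $H=O(K)$ for $K$ arms [6], and $H=\operatorname{poly}(d,\log T)$ for concave rewards [22].

**Theorem 4 (Lower Bounds).** Fix $G,T,\epsilon$ and $\delta\le1/8$. For each bound below, there are an action set and a baseline on which every $\delta$-safe protocol has at least the stated worst-case expected regret.

(i) In the linear model with $d\ge2$, and with $\lambda$ as in Theorem 2,
$$
\mathbb E\mathcal R(T)\ge c\big(\min\{T,d\sqrt{T/N}\}+b_T(G,\lambda)\big),
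$$
$$
\mathbb E\mathcal R^{\rm ind}(T)\ge c\big(\min\{T,d\sqrt T\}+b_T(G,\lambda)\big).
$$

(ii) In the same model, synchronized protocols have $\mathbb E\mathcal R(T)\ge c\min\{T,d^2/(N\epsilon^2)\}$.

(iii) With a baseline and $K\ge2$ other arms,
$$
\mathbb E\mathcal R^{\rm ind}(T)\ge c\big(\min\{T,\sqrt{KT}\}+b_T(G,B/K)\big).
$$
If $B<1/2$, then $\mathbb E\mathcal R(T)\ge cT$.

**Orders of Magnitude and Intuition.** Regret never exceeds $T$, and $d\le d\sqrt{T/N}$ when $T\ge N$. Up to logarithms, Theorem 2 is therefore optimal on every graph: for $\mathcal R$ when $T\ge N$, and for $\mathcal R^{\rm ind}$ at every horizon. Theorem 3 is optimal in the same sense for finitely many arms.

The table gives the order of the burning term when $N\epsilon\ge1$. It omits the truncation at $T$ and an additive 1.

| Graph | $b_T(G,\lambda)$ |
|---|---|
| Complete | $d^2/(N\epsilon)$ |
| Cubic grid of fixed dimension $k$ | $d^2/(N\epsilon)+(d^2/\epsilon)^{1/(k+1)}$ |
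| Path | $d^2/(N\epsilon)+d/\sqrt\epsilon$ |

On the grid, at most $\lambda t(2t+1)^k$ vertices burn by time $t$, and evenly spaced fires attain this order. Spacing fires evenly along the list of Section IV-B shows that no connected graph is worse than the path, up to a constant.

**Network advantage.** A synchronized network spreads its margin evenly and gains information at rate $N\epsilon^2$. Information is quadratic in the size of a perturbation, while risk is linear. Concentrating the margin on a few agents therefore raises the rate to $\min\{N\epsilon,N^2\epsilon^2\}$.

**Communication price.** Global consensus need not be reached early. A team only has to do as well as $\mathbf x^*$ would do on that team, and it can arrange this locally. This is why neither the diameter nor the spectral gap appears.

### B. Proofs

**Proof of Lemma 1.**

*(i) Linear trial.* Define the affine function
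$$
g(x)=\frac1{|A|}\sum_{i\in A}\big(f_i(x)-f_i(y^i)\big)\in[-1,1].
$$
If each member plays $(1-\gamma)y^i+\gamma x$, the team's average reward changes by $\gamma g(x)$.

Write $w=2^{-k_0}$ and $q_0=12(d+1)$, and put
$$
r=\Big\lceil\frac{256\,q_0\big(\Lambda+\ln(2q_0(k_0+1))\big)}{mw^2}\Big\rceil .
$$
Start with $\mathcal X_0=\mathcal X$. In phase $k=0,\dots,k_0$, let $u_k=2^{-k}$ and $\gamma_k=w/(2u_k)$. Choose, by a fixed rule, a volumetric spanner $(\xi_l,1)$, $l\le q\le q_0$, of $\{(x,1):x\in\mathcal X_k\}$. The members play their incumbents for $r$ rounds. For each $l$, they then play $(1-\gamma_k)y^i+\gamma_k\xi_l$ for $r$ rounds. Finally, they exchange the $q+1$ reward sums while playing their incumbents.

Let $\hat g_l$ be the difference between the average rewards of probe $l$ and of the incumbents, divided by $\gamma_k$. It has mean $g(\xi_l)$ and sub-Gaussian variance proxy at most $8u_k^2/(w^2mr)$. Define success as the event that
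$$
|\hat g_l-g(\xi_l)|\le u_k/(4\sqrt{q_0})
$$
for all $l$ in all phases. Each inequality fails with probability at most $2\exp(-w^2mr/(256q_0))$, so success has probability at least $1-e^{-\Lambda}$.

For $x\in\mathcal X_k$, let $c(x)$ be the least-norm coefficient vector of $(x,1)$ in the spanner, and set $\hat g(x)=\sum_lc_l(x)\hat g_l$. This function is affine. On success, Cauchy–Schwarz gives $|\hat g-g|\le u_k/4$ on $\mathcal X_k$. For $k<k_0$, put
$$
\mathcal X_{k+1}=\{x\in\mathcal X_k:\hat g(x)\ge-u_k/4\},
$$
and stop without adopting if this set is empty. In phase $k_0$, all members adopt a common maximizer $\hat x$ of $\hat g$ on $\mathcal X_{k_0}$ if $\hat g(\hat x)\ge5w/4$.

On success, induction shows that $g\ge-u_k$ on $\mathcal X_k$, and that $\mathcal X_k$ contains $\{g\ge0\}$. Each loss is thus at most $|A|\gamma_ku_k\le mw$, which proves (T1). Adoption implies $g(\hat x)\ge w$, which proves (T2).

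For (T3), let $x^*$ be the team's benchmark action. If $g(x^*)<0$, the deficit is negative and remains so. Otherwise $x^*\in\mathcal X_{k_0}$. Adoption then gives $g(x^*)-g(\hat x)\le w/2$, and non-adoption gives $g(x^*)<3w/2$.

The total length is $(k_0+1)\big((q_0+1)r+O(m+q_0)\big)$, as claimed.

*(ii) Black-box trial.* Run the learner $\Lambda$ times independently, each time for $\lceil64H/w^2\rceil$ rounds. From each run, take the action of a uniformly random round as a candidate. Its expected gap to the agent's best action is at most $w/8$. By Markov's inequality, some candidate has gap at most $w/2$, except with probability $4^{-\Lambda}\le e^{-\Lambda}/2$.

Next play the incumbent and each candidate $\lceil64(\Lambda+\ln(4\Lambda))/w^2\rceil$ times. Except with probability $e^{-\Lambda}/2$, all estimated gains over the incumbent are accurate to $w/4$. Success means that neither exception occurs. Adopt the empirically best candidate if its estimated gain is at least $5w/4$.

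Property (T2) is immediate. The remaining gap is at most $w$ after adoption, and at most $3w/2+w/2$ otherwise, which proves (T3).

A round's loss is zero if the incumbent is played, and otherwise at most the gap of the action played. The expected total loss is therefore at most $nw/8$. Each loss is at most $1\le B/(2\Lambda)$, which proves (T1). ∎

**Proof of Lemma 2.** For the analysis, let the stage in progress at time $T$ run to completion. We exclude three kinds of events, each of conditional probability at most $e^{-\Lambda}$:

- the failure of a trial (at most $NT$ events);
- the failure of (7) below in a round (at most $T$ events);
- the failure of (8) below for a cluster and a stage (at most $NT$ events).

Their union has probability at most $3NTe^{-\Lambda}\le\delta/T$. We drop the level index.

*(i) Safety.* Condition on the history before a stage, and fix a round $t$ of that stage. Let $Z_A$ be the loss of team $A$ in round $t$ if it is then running a trial that succeeds, and let $Z_A=0$ otherwise. These variables are independent and lie in $[0,B/(2\Lambda)]$.

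The course of a trial is independent of its delay, and each of its rounds falls on $t$ with probability at most $1/\ell$. By (T1), $\mathbb EZ_A\le\pi n\omega/\ell$. By (5), the expectations within one cluster sum to at most $S/2$. Hence (2) gives, except with probability $e^{-\Lambda}$,
$$
\sum_AZ_A\le\sum_{\text{active clusters}}S+B/2. \tag{7}
$$

Now work outside the excluded events. Let $\mathbf y^0$ and $\mathbf y$ be the incumbents at the start of the rollout and of the stage. Let $k_{\rm tot}$ count all adoptions between these times. By (T2), $F(\mathbf y)\ge F(\mathbf y^0)+k_{\rm tot}\omega$. By (4) and (7), the total loss is at most $B+k_{\rm tot}\omega$. Thus
$$
F(\mathbf x_t)\ge F(\mathbf y^0)-B.
$$
Since the incumbents' total reward never decreases, $F(\mathbf y^0)\ge Nr_b$. This proves (3).

*(ii) Progress.* Consider a stage in which a cluster has $\pi<1$ and has $Q$ lagging teams, with $Q/M$ larger than (6). The number $X$ of selected lagging teams is binomial with mean
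$$
Q\pi>8\Lambda\Big(\frac S\omega+\frac S\beta\Big)\ge8\Lambda(k+1).
$$
By (2), except with probability $e^{-\Lambda}$,
$$
X\ge k+1. \tag{8}
$$

Again work outside the excluded events. By (T3), every selected lagging team adopts and stops lagging. By (T2), no team starts lagging during the rollout.

Suppose the final fraction of lagging teams exceeds (6). Then it exceeded (6) in every stage. Also $\pi<1$ in every stage, since otherwise no lagging team would remain. By (8), $k+1$ at least doubles in each stage. The last stage then selects at least $2^{\Lambda-1}>N$ teams, a contradiction. ∎

**Proof of Theorem 1.** Safety is Lemma 2(i). The complement of the event in Lemma 2 contributes at most 1 to the expected regret, so we work on that event. Write $b=b_T(G,B/V)\ge1$.

*Lagging agents.* Fix a completed episode of scale $\ell$. Let $\phi$ be the fraction of lagging teams in a cluster of class $\tau$ after rollout $j$. We claim that
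$$
w_{j-1}\phi\le32\Lambda^2\,\frac{U+\min\{\tau,\ell\}}{\ell}. \tag{9}
$$
If $\tau>\ell$, this is trivial. If $n_j>\ell$, it follows from $w_{j-1}\le U/\ell$. Otherwise, (6) gives
$$
w_{j-1}\phi\le\frac{16\Lambda U}{\ell}+\frac{16\Lambda V}{\beta\ell}=\frac{16\Lambda U}{\ell}+\frac{32\Lambda^2\tau}{\ell}.
$$

Team sizes differ by a factor of at most two, so at most a fraction $2\phi$ of the cluster's agents belong to lagging teams. Every agent $i$ of the cluster satisfies $\min\{\tau,\ell\}\le2\min\{t_i,T\}$, because leaders have the smallest burning times in their teams. Let $N_j$ be the total number of agents in lagging teams after rollout $j$. Summing (9) over clusters gives
$$
w_{j-1}N_j\le128\Lambda^2N(U+b)/\ell. \tag{10}
$$

*Deficit after an episode.* At the end of rollout $j$, define
$$
\Phi_j=\sum_{A\text{ of level }j}\big(\Delta_A-2w_j|A|\big)_+ .
$$
Define $\Phi_0$ in the same way at the start of the episode, using single agents as teams. Since $w_0=1$, we have $\Phi_0=0$.

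Only lagging teams contribute to $\Phi_j$. The deficit of such a team $A$ is at most its value before rollout $j$. That value is at most
$$
2w_{j-1}|A|+\sum_{A'\subseteq A}\big(\Delta_{A'}-2w_{j-1}|A'|\big)_+,
$$
where $A'$ ranges over teams of level $j-1$ and deficits are evaluated before the rollout. Hence $\Phi_j\le\Phi_{j-1}+2w_{j-1}N_j$. By (10), the incumbents at the end of the episode satisfy
$$
\frac{\Delta_{[N]}}N\le2w_J+\frac{\Phi_J}N\le2w_J+\frac{256J\Lambda^2(U+b)}{\ell}. \tag{11}
$$

*Summation.* In each round, $N$ times the regret is at most the incumbents' deficit plus the trial losses. The total deficit never increases, so (11) holds throughout the next episode, which has $24J\Lambda\ell$ rounds. The first episode has $12J\Lambda$ rounds, and there are at most $\Lambda$ episodes. Deficits therefore contribute at most $2Tw_J+CJ^2\Lambda^4(U+b)$.

By (T1), the expected loss of the successful trials in one stage is at most $(N/m_j)n_j\omega_j\le NU$. There are at most $J\Lambda^2$ stages, so trials contribute at most $J\Lambda^2U$. ∎

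**Proof of Theorem 2.** For $\mathcal R$, let $\bar m$ be the largest power of two not exceeding $N$. For $\mathcal R^{\rm ind}$, let $\bar m=1$. We may assume $d^2\le\bar mT$ and $1/\lambda\le T$, since otherwise playing the baseline meets the bound.

Let $\sigma$ be the largest integer power of two not exceeding $\min\{d,B/(2\Lambda)\}$. Set
$$
w_j=2^{1-j}\min\{1,\sigma\},\qquad m_j=\min\{\bar m,\sigma/w_j\}\qquad(j\ge1),
$$
and let $J$ be the first index with $w_J\le d/\sqrt{\bar mT}$. Then $J=O(\Lambda)$, and $\mathbf x^*$ is constant on every team.

We have $\omega_j=\min\{\bar mw_j,\sigma\}\le\min\{d,B/(2\Lambda)\}$. Lemma 1(i) therefore applies, and its length simplifies to
$$
n_j=\tilde O\big(d^2/(\omega_jw_j)\big).
$$
The ratio $w_{j-1}/w_j$ equals 2 for $j\ge2$ and $1/w_1$ for $j=1$. Hence $V=\tilde O(d^2/\min\{1,B\})$, and (1) gives $b_T(G,B/V)=\tilde O(b_T(G,\lambda))$.

It remains to bound $U$. For $2\le j\le J$, we have $2w_j>d/\sqrt{\bar mT}$, so
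$$
w_{j-1}n_j=\tilde O\Big(\frac{d^2}{\sigma}+\frac{d^2}{\bar mw_j}\Big)=\tilde O\Big(d+\frac{d^2}B+d\sqrt{T/\bar m}\Big).
$$
For $j=1$, we have $n_1=\tilde O(d^2/\sigma^2)$ if $\sigma\le1$, and $n_1=\tilde O(d^2/\sigma+d^2/\bar m)$ otherwise. Since $d^2/\bar m\le d\sqrt{T/\bar m}$, we obtain
$$
U=\tilde O\big(d+1/\lambda+d\sqrt{T/\bar m}\big).
$$
By (1), $1/\lambda\le b_T(G,\lambda)$. Theorem 1 now gives both claims. ∎

**Proof of Theorem 3.** We may assume $H\le T$. Take $m_j=1$ and $w_j=2^{1-j}$ for $j\ge1$, and let $J$ be the first index with $w_J\le\sqrt{H/T}$. Lemma 1(ii) gives $U=\tilde O(\sqrt{HT})$ and $V=\tilde O(H)$. Apply Theorem 1 and (1). ∎

For the lower bounds, we show that any distribution of exploration over agents and rounds can be rounded to a sequence of fires.

**Lemma 3 (From Exploration to Burning).** Let $h,\Gamma>0$, and let $e_{j,s}\ge0$ satisfy $\sum_je_{j,s}\le\Gamma$ for every $s\in[T]$. Put
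$$
E_i(t)=\sum_{s\le t}\ \sum_{j:\operatorname{dist}(i,j)\le t}e_{j,s}.
$$
Let $T_i$ be the first $t\in[T]$ with $E_i(t)>h$, or $T$ if there is none. Then $\frac1N\sum_iT_i\ge\frac18b_T(G,\Gamma/h)$.

**Proof of Lemma 3.** For $r=1,2,4,\dots$, let $I_r=\{i:T_i<T,\ r/2<T_i\le r\}$. Choose a maximal subset $P_r\subseteq I_r$ with pairwise distances greater than $2r$.

The sums $E_i(T_i)$ for $i\in P_r$ involve disjoint sets of agents and only rounds up to $r$. Each exceeds $h$, so $|P_r|\le r\Gamma/h$.

Ignite $P_1,P_2,P_4,\dots$ in this order at rate $\Gamma/h$, and continue arbitrarily. All of $P_r$ is lit by time $2r$. By maximality, each $i\in I_r$ burns by time $4r<8T_i$. Agents with $T_i=T$ have truncated burning time at most $T_i$. ∎

**Proof of Theorem 4.** Collect all of the protocol's randomness into one seed. The *cone* of $(i,t)$ is
$$
\{(j,s):s<t,\ \operatorname{dist}(i,j)\le t-s\}.
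$$
The seed and the rewards in the cone determine $x_t^i$. By the triangle inequality, each action in the cone is also determined by the seed and earlier rewards in the cone. In the setting of Lemma 3, if $t\le T_i$, the weights $e_{j,s}$ in the cone sum to at most $E_i(t-1)\le h$.

In Steps 1–5, all agents are identical. The two regrets then coincide, and every agent's regret in every round is nonnegative. In Steps 1–4, the noise is standard Gaussian. Steps 1–3 treat $d\ge d_0$, for a sufficiently large absolute constant $d_0$.

*Step 1: The action set.* Put $p=d-2$ and $\mu=\mathcal N(0,I_p/p)$. Draw a set $\mathcal C$ of $\lceil e^{p/200}\rceil$ independent points from $\mu$, and let $\mu_{\mathcal C}$ be the uniform distribution on it. Let $\mathcal Q$ consist of the sets $\{v:q(v)>0,\ z^\top v\le a\}$, where $q$ is a polynomial of degree at most two, $z\in\mathbb R^p$ and $a\in\mathbb R$. This class has VC dimension $O(p^2)$.

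For a class of VC dimension $D$ and $n$ independent samples, the expected supremum deviation of the empirical measure is at most $C\sqrt{D/n}$ [23, Sec. 8.3]. Also, $\mu(|\|u\|^2-1|>1/4)\le2e^{-p/128}$. For large $p$, we can therefore fix $\mathcal C$ so that
$$
\tfrac34\le\|u\|^2\le\tfrac54\quad(u\in\mathcal C),\qquad \sup_{Q\in\mathcal Q}|\mu_{\mathcal C}(Q)-\mu(Q)|\le e^{-p/500}. \tag{12}
$$

Write actions as $(1,a,z)\in\mathbb R^{2+p}$. Let $\mathcal X$ be the convex hull of $x_b=(1,0,0)$ and the points $(1,1,u)$, $u\in\mathcal C$. For $v\in\mathbb R^p$, define the linear reward
$$
f_v(1,a,z)=\tfrac12+\tfrac14\big(z^\top v-a/2\big).
$$
For $v\in\mathcal C$, it takes values in $[0,1]$, and the best action beats the baseline by at least $1/16$.

Call $v$ *hostile* if $\|v\|\le2$ and $|u^\top v|\le1/4$ for all $u\in\mathcal C$. A Gaussian tail bound shows that a draw from $\mu$ is hostile with probability at least
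$$
1-2|\mathcal C|e^{-p/40}-2e^{-p/128}\ge19/20.
$$
For hostile $v$, the reward again lies in $[0,1]$, and $f_v(1,a,z)\le\frac12-a/16$ on $\mathcal X$.

*Step 2: Safety limits exploration.* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the interaction when $v\sim\mu$ and $v\sim\mu_{\mathcal C}$, respectively. The protocol can be run for any $v$, although we use its safety only for hostile $v$.

Let $\mathcal S$ be the event that $v$ is hostile and (3) holds. Then $\mathbb P_0(\mathcal S)\ge7/8-1/20$. On $\mathcal S$, every round satisfies $\sum_ja_s^j\le16B$. Since $0\le a\le1$ and $\|z\|^2\le\frac54a^2$ on $\mathcal X$, it follows that
$$
\sum_j\|z_s^j\|^2\le\Gamma:=320\min\{B,B^2\}.
$$
For a synchronized protocol, $a_s^j\le16\epsilon$, so we may take $\Gamma=320N\epsilon^2$ instead. Apply Lemma 3 with
$$
e_{j,s}=\mathbb E_0\big[\|z_s^j\|^2\mathbf 1_{\mathcal S}\big],\qquad h=p^2/10^5 .
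$$

*Step 3: Agent $i$ is unlikely to beat the baseline by time $T_i$.* Fix $t\le T_i$. Reveal the seed, and then the rewards in the cone of $(i,t)$ in chronological order. Stop before any action that would bring the revealed sum of $\|z\|^2$ above $20h$. Let $Y$ be this transcript, and let $\mathcal D$ be the event that the whole cone is revealed. Markov's inequality gives $\mathbb P_0(\mathcal S\setminus\mathcal D)\le1/20$.

On $\mathcal D$, the action $x_t^i=(1,a,z)$ is a function of $Y$. Let
$$
\mathcal E=\mathcal D\cap\{z^\top v\le a/2\}.
$$
On this event, agent $i$ does no better than the baseline. Since $\mathcal S\cap\mathcal D\subseteq\mathcal E$, we have $\mathbb P_0(\mathcal E)\ge7/8-1/10$. We now transfer this bound to $\mathbb P_1$.

Let $\rho_Y(v)$ be the likelihood of $Y$ under $v$, divided by its average over $v\sim\mu$. The function $\log\rho_Y$ is a polynomial of degree at most two. Under $\mathbb P_0$, the posterior of $v$ is $\rho_Y\,d\mu$. It is Gaussian with precision $pI+\frac1{16}\sum zz^\top$, where the sum is over revealed actions. The mutual information between $v$ and $Y$ is therefore
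$$
\mathbb E_0\log\rho_Y(v)=\tfrac12\,\mathbb E_0\log\det\Big(I+\frac1{16p}\sum zz^\top\Big)\le\frac{20h}{32p}=\frac p{160000}.
$$
The negative part of $\log\rho_Y(v)$ has expectation at most $\sup_{u>0}u\log(1/u)<1$. Put $L=e^{p/1000}$. For large $p$, Markov's inequality gives
$$
\mathbb P_0(\rho_Y(v)>L)\le\frac1{160}+\frac{1000}p\le\frac1{20}.
$$

Let $\mathcal E_Y$ be the section of $\mathcal E$ at $Y$. For every $Y$ and $s>0$, the set $\{\rho_Y>s\}\cap\mathcal E_Y$ belongs to $\mathcal Q$. Using (12),
$$
\begin{aligned}
\mathbb P_1(\mathcal E)&=\mathbb E_0\int_{\mathcal E_Y}\rho_Y\,d\mu_{\mathcal C}
\ \ge\ \mathbb E_0\int_0^L\mu_{\mathcal C}\big(\{\rho_Y>s\}\cap\mathcal E_Y\big)\,ds\\
&\ge\mathbb E_0\int_{\mathcal E_Y}\min\{\rho_Y,L\}\,d\mu-Le^{-p/500}\\
&\ge\mathbb P_0(\mathcal E)-\tfrac1{20}-e^{-p/1000}\ \ge\ \tfrac12 .
\end{aligned}
$$
The uniformity in (12) is what allows the protocol to depend on $\mathcal C$.

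Under $\mathbb P_1$, agent $i$ thus has expected regret at least $1/32$ in each round $t\le T_i$. By Lemma 3, some $v\in\mathcal C$ gives regret at least $b_T(G,\Gamma/h)/256$. By (1), this is at least $c\,b_T(G,\lambda)$.

A synchronized protocol with a coordinator can be implemented on the complete graph. Taking $\Gamma=320N\epsilon^2$ and using (1) proves (ii) for $d\ge d_0$.

*Step 4: Dimensions $2\le d<d_0$.* Take the actions $(1,a,0,\dots,0)$ with $a\in[0,1]$, the baseline $a=0$, and the rewards $f^\pm=(1\pm a)/2$. Let $\mathcal S$ be the event that (3) holds under $f^-$. On $\mathcal S$,
$$
\sum_j(a_s^j)^2\le\Gamma:=4\min\{B,B^2\}.
$$
For synchronized protocols, we may take $\Gamma=4N\epsilon^2$. Apply Lemma 3 with $e_{j,s}=\mathbb E^-[(a_s^j)^2\mathbf 1_{\mathcal S}]$ and $h=1/400$.

Fix $t<T_i$. With probability at least $7/8-1/4$ under $f^-$, the sum of $a^2$ over the cone and $(i,t)$ itself is at most $1/100$. This event is determined by the transcript stopped at level $1/100$, as in Step 3. The two laws of that transcript have relative entropy at most $1/200$, so their total variation distance is at most $1/20$.

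Under $f^+$, we therefore have $a_t^i\le1/10$ with probability at least $1/2$. The worst-case regret $W$ thus satisfies $5W\ge\frac1N\sum_i(T_i-1)$. The first-round regrets under $f^+$ and $f^-$ sum to $1/2$, so also $4W\ge1$. Hence $9W\ge\frac1N\sum_iT_i$. Since $d<d_0$, Lemma 3 and (1) give the conclusions of Step 3.

*Step 5: Finitely many arms.* Use noiseless rewards. In the null instance, the baseline pays $1/2$ and the other arms pay 0. In instance $a$, arm $a$ pays 1 instead.

Let $\mathcal S$ be the event that the null run is safe. On $\mathcal S$, at most $\Gamma=2B$ agents leave the baseline in any round. Let $e_{j,s}$ be the probability that $\mathcal S$ holds and agent $j$ leaves the baseline in round $s$ of the null run. Take $h=K/4$.

Choose $a$ uniformly, and run both instances with the same seed. If the null run does not play $a$ in the cone of $(i,t)$, both runs choose the same $x_t^i$. For $t\le T_i$, the probability that agent $i$ plays $a$ in round $t$ of instance $a$ is therefore at most
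$$
\delta+h/K+1/K\le7/8.
$$
Its expected regret in that round is at least $1/16$. Lemma 3 and (1) give the bound $c\,b_T(G,B/K)$.

If $B<1/2$, nobody ever leaves the baseline on $\mathcal S$. The two runs then agree throughout, and the expected regret is at least $7T/16$.

*Step 6: The statistical terms.* We use two standard lower bounds for a single unconstrained learner over $n$ rounds. Both are proved by averaging over a fixed prior.

- On the unit ball of $\mathbb R^k$, with $k\le2n$ and standard Gaussian noise, a prior supported on $\|\theta\|^2=k^2/(48n)$ forces regret $ck\sqrt n$ [6, Thm. 24.2].
- With $K$ Bernoulli arms, a uniformly chosen best arm forces regret $c\min\{n,\sqrt{Kn}\}$ [24, Thm. 5.1].

In the first bound, take $k=\min\{d-1,\lfloor\sqrt n\rfloor\}$ and add a constant coordinate that shifts rewards by $1/2$. The instances then satisfy our assumptions and force regret $c\min\{n,d\sqrt n\}$.

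A single learner can simulate a network of identical agents in $n=NT$ rounds. This gives $\mathbb E\mathcal R(T)\ge c\min\{T,d\sqrt{T/N}\}$.

For $\mathcal R^{\rm ind}$, draw the agents' problems independently from the prior. Each agent can simulate all the others, so the bounds with $n=T$ apply to each agent.

Finally, the larger of two lower bounds is at least half their sum. This completes (i) and (iii). ∎

## VI. Conclusion

When a stage-wise constraint concerns the network's average reward, agents gain more from sharing their safety margin than from averaging their noise alone. We determined the resulting minimax regret on every connected graph, up to logarithms. The price of safety and communication together is a graph burning time. Pooling gives a quadratic speedup of safe exploration on well-connected graphs for $N\le1/\epsilon$. In slightly larger networks, it makes every learnable stochastic reward class safely learnable.

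Some questions remain. We have not optimized logarithmic factors, and an additive $d$ separates our bounds on $\mathcal R$ when $T<N$. For general reward classes, the window $1/2\le N\epsilon<2\Lambda$ is unresolved. We make no claim about running time, although any ignition sequence may replace the optimal one at the cost of its own average burning time. Unknown or changing graphs, and baselines revealed online, are also open.
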